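# Optimal Rates for Heavy-tailed Compressed Sensing and Matrix Completion under Uniformly Dithered One-bit Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, Ng and Wang estimated high-dimensional parameters from the signs of heavy-tailed responses, perturbed by a uniform dither that the estimator does not see. They obtained the error $\sqrt s(\log d/n)^{1/3}$ in compressed sensing and the mean squared error $r\sqrt{d\log d/n}$ in matrix completion. They asked for faster rates and for uniform recovery. We keep their quantizer and moment assumptions, and change only the quantizer's parameters and the estimator. With one dithering scale, we recover all $s$-sparse signals simultaneously with error $(s\log(ed/s)/n)^{2/5}$. With a fixed list of $O(\log n)$ scales, we recover a fixed signal with error $\sqrt{s\log(ed/s)/n}+\tilde O(n^{-2/5})$. We also complete a rank-$r$ matrix with mean squared error $rd/n+n^{-1/2}$ once $n\gtrsim d\log^2d$, which is the unquantized minimax rate for $n\le r^2d^2$. The estimators run in polynomial time. Lower bounds show that all three rates are optimal, apart from the logarithms in $\tilde O(n^{-2/5})$.

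## 1 Introduction

Recording one bit per measurement saves power, storage and communication. Adding a random dither before taking the sign preserves information about magnitude. This makes compressed sensing possible with non-Gaussian sensing vectors [3, 4], and makes one-bit matrix completion well posed [9].

Chen, Wang, Ng and Wang [1] studied the uniformly dithered quantizer in high dimensions. Their rates are nearly minimax for sub-Gaussian data and polynomially slower for heavy-tailed data. For heavy-tailed compressed sensing and matrix completion [1, Theorems 10 and 13], they proved nearly matching lower bounds at their particular dithering scale. They then asked whether other parameters allow faster rates, and whether one draw of the measurements can serve all sparse signals. Later work reached nearly minimax rates with multi-level quantizers [2]. We know of no improvement of these two theorems for the one-bit quantizer.

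We determine what this quantizer can achieve in both problems. The summary below uses the moment assumptions of [1] and constant confidence.

- In Section 2.1 we study compressed sensing with one dithering scale. Simultaneously for all $s$-sparse $\Theta^*$ in the unit ball,
$$\|\widehat\Theta-\Theta^*\|_2\lesssim\big(s\log(ed/s)/n\big)^{2/5}.$$
We do not need the conditions $n\gtrsim s^2\log d$ and $\|\Theta^*\|_1=O(1)$ of [1, Theorem 10]. If the dither is revealed to the estimator, the exponent becomes $1/2$ and the noise needs no moments.

- In Section 2.2 the dither stays hidden, and its scale varies between samples according to a fixed schedule. For a fixed signal,
$$\|\widehat\Theta-\Theta^*\|_2\lesssim\sqrt{s\log(ed/s)/n}+n^{-2/5}\log^2n.$$
This is the unquantized minimax rate when $s\log(ed/s)\ge n^{1/5}\log^4n$. Section 2.3 gives lower bounds for both settings.

- In Section 3 we study matrix completion with noise of finite variance. For $n\gtrsim d\log^2d$,
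$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\rm F}^2/d^2\lesssim rd/n+n^{-1/2}.$$
Both terms are necessary for every schedule, even an adaptive one.

Section 4 reviews the techniques and Section 5 concludes. Appendices A and B contain the proofs, and Appendix C discusses related work.

### 1.1 Notations and Preliminaries

Write $\mathsf T_a(x)=\operatorname{sign}(x)\min\{|x|,a\}$, applied entrywise. The map $\mathsf H_s$ keeps the $s$ entries of largest magnitude of a vector, or the $s$ largest singular values of a matrix. Put $\|V\|_{(s)}=\|\mathsf H_sV\|_2$ and $e_s(V)=\|V-\mathsf H_sV\|_2$, with the Frobenius norm for matrices. Thus $\|V\|_{(s)}$ is the largest inner product of $V$ with a unit vector of sparsity (or rank) at most $s$.

Throughout, $1\le p\le4$ is a moment order and $\delta\ge1$ is a confidence parameter. Implicit constants are absolute, except that in compressed sensing they may depend on the number $\kappa$ of Assumption 1. We write $P_N$ for an empirical mean, $P$ for its expectation, and $\xi_i$ for independent random signs.

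A class of $[-1,1]$-valued functions has *entropy $m$* if, for every probability measure $Q$ and $0<x\le1$, it can be covered by $(e/x)^m$ balls of radius $x$ in $L^2(Q)$. All classes below have finite-dimensional Borel parametrizations, so the usual measurability conditions hold.

**Proposition 1** (Standard tools). *Let $\ell,m\ge2$.*

*(a) (Bernstein [18].) A sum of independent centered variables bounded by $B$, with total variance $v$, has $L^\ell$ norm $O(\sqrt{v\ell}+B\ell)$.*

*(b) ([17, Lemma 6.3, Theorem 4.12].) The $L^\ell$ norm of $\sup_f|(P_N-P)f|$ is at most twice that of $\sup_f|P_N\xi f|$. Composing every $f$ with a fixed 1-Lipschitz function vanishing at 0 at most doubles the latter norm.*

*(c) (Dudley [18, Theorem 8.1.6].) Suppose $\mathcal A\subset\mathbb R^N$ lies in the centered ball of radius $B$ and is covered by $(e/x)^m$ balls of radius $xB$ for all $0<x\le1$. Then $\|\sup_{a\in\mathcal A}|\sum_i\xi_ia_i|\|_{L^m}\lesssim B\sqrt m$.*

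*(d) ([19, Section 2.6].) Fix a monotone $\varphi:\mathbb R\to[-1,1]$ and a function $f_0$. As $f$ ranges over a linear space of dimension at most $m$, the class $\{\varphi(f+f_0)\}$ has entropy $O(m)$.*

*(e) ([20, Theorem 3.1] and Gaussian concentration.) Let a $d\times d$ matrix have independent $N(0,v_{ij})$ entries, and let $v$ be the largest row or column sum of $(v_{ij})$. If $\ell\ge\log d$, its operator norm has $L^\ell$ norm $O(\sqrt v+\sqrt{\ell\max v_{ij}})$.*

By Markov's inequality, a variable exceeds $e$ times its $L^\ell$ norm with probability at most $e^{-\ell}$.

### 1.2 1-bit Quantization Scheme

The responses are $Y_k=\langle X_k,\Theta^*\rangle+\epsilon_k$ for $k\in[n]$. The pairs $(X_k,\epsilon_k)$ are i.i.d., and the noise is independent of the covariate and has an unknown law. As in [1], each response is truncated, independently dithered, and quantized:
$$\dot Y_k=\operatorname{sign}\big(\mathsf T_{\eta_k}(Y_k)+\Lambda_k\big),\qquad\Lambda_k\sim{\rm uni}([-\gamma_k,\gamma_k]).\tag{1.1}$$
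We call $(\eta_k,\gamma_k)_{k\le n}$ the *schedule*. The estimator knows the covariates, the bits and the schedule. Except in Theorem 1(b), it does not know $\Lambda_k$. Integrating over the dither gives (see [1, 7])
$$\mathbb E[\gamma\dot Y\mid X,Y]=\mathsf T_{\min\{\eta,\gamma\}}(Y).\tag{1.2}$$
All our upper bounds take $\eta_k=\gamma_k$, so that $\dot Y_k=\operatorname{sign}(Y_k+\Lambda_k)$.

### 1.3 Intuition and Heuristic

Put $g_\gamma(u)=\mathbb E\,\mathsf T_\gamma(u+\epsilon)$ and $\pi_\gamma=\mathbb P(|\epsilon|>\gamma/2)$. By (1.2), the bits follow a regression model with the unknown link $g_\gamma$. This link is almost affine.

**Lemma 1.** *For $|u|\le\gamma/4$ and $z\in\mathbb R$,*
$$|g_\gamma(u)-g_\gamma(0)-u|\le\pi_\gamma|u|,\qquad|g_\gamma(u+z)-g_\gamma(u)-z|\le\pi_\gamma|z|+4z^2/\gamma.$$
*On $[-\gamma/2,\gamma/2]$, a version of $g_\gamma'$ has total variation at most $\pi_\gamma$.*

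Think of $u$ as the current prediction and $z$ as its error. The terms involving $z$ shrink as the estimate improves, and $g_\gamma(0)$ cancels when two samples are subtracted. Under fourth moments the remaining bias is $\pi_\gamma\lesssim\gamma^{-4}$, against $\gamma^{-2}$ in [1]. Balancing it with the fluctuation $\gamma\sqrt{s\log d/n}$ gives the exponent $2/5$.

The remaining bias is a function of one real variable, so it can be learned at a cost that does not depend on the dimension. We use bits at large scales only for this purpose. The high-dimensional estimation is done with bits at a constant scale.

The following notation serves both problems. For a current estimate $\Theta$ and a sample quantized at scale $\gamma$, let
$$\Delta=\Theta^*-\Theta,\qquad U=\langle X,\Theta\rangle,\qquad D=\langle X,\Delta\rangle,\qquad w=\mathbb 1(|U|\le\gamma/4).$$
A *score* is a statistic $\psi$ of that sample with $|w\psi|\le2\gamma$. Its *bias* is
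$$\mathsf b(\psi)=\min_{c\in\mathbb R}\big\|w\,(\mathbb E[\psi\mid X]-D-c)\big\|_{L^2}.$$

## 2 1-bit Compressed Sensing

**Assumption 1.** *We have $\|\Theta^*\|_2\le1$, $\mathbb E\langle X,V\rangle^4\le\|V\|_2^4$ for all $V\in\mathbb R^d$, and $\boldsymbol\Sigma={\rm Cov}(X)\succeq\kappa\mathbf I$ for some $\kappa\in(0,1]$.*

After rescaling $X$ and $Y$ by constants, the hypotheses of [1, Theorem 10] imply Assumption 1 and $\mathbb E\epsilon^4\le1$.

Fix an integer $1\le s\le d$, and put $\ell=\delta+\log(ed/s)$ and $\bar s=\lceil17s/\kappa^2\rceil$. Given $n\ge2$ samples at scale $\gamma$, let $N=\lfloor n/2\rfloor$, $\zeta=\sqrt{N/\ell}$ and $Z_i=\mathsf T_\zeta(X_{2i-1}-X_{2i})$. One update is
$$\widehat G=\frac1{2N}\sum_{i=1}^Nw_{2i-1}w_{2i}(\psi_{2i-1}-\psi_{2i})Z_i,\qquad\Theta^+=\Pi\,\mathsf H_{\bar s}(\Theta+\widehat G),\tag{2.1}$$
where $\Pi$ is the projection onto the Euclidean unit ball.

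**Lemma 2.** *Let Assumption 1 hold and $\gamma\ge128/\kappa$. Fix a family of triples $(\Theta^*,\Theta,\psi)$ with $\Theta^*,\Theta$ in the unit ball. Suppose the corresponding classes $\{w\}$ and $\{w\psi/(2\gamma)\}$ of functions of $(X,\epsilon,\Lambda)$ have entropy $O(\bar s\ell)$. With probability at least $1-e^{-\delta}$, for every triple and every $\beta\ge0$ with $\mathsf b(\psi)\le\frac{3\kappa}8\|\Delta\|_2+\beta$,*
$$\|\Theta^+-\Theta^*\|_2\le(1-\kappa/4)\|\Delta\|_2+O\Big(e_s(\Theta^*)+\gamma\sqrt{s\ell/n}+\beta\Big).$$

A family consisting of one triple always meets the entropy condition.

### 2.1 One Dithering Scale

Fix any vector $\Theta^\circ$ in the unit ball. Let $\mathcal K$ consist of $\Theta^\circ$ and all $s$-sparse vectors in the unit ball. Starting from 0, we apply (2.1) to the whole sample $\lceil4\kappa^{-1}\log n\rceil$ times, and call the result $\widehat\Theta$.

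**Theorem 1.** *Let Assumption 1 hold, and quantize all samples at one scale $\gamma\ge128/\kappa$. Each of the following holds with probability at least $1-e^{-\delta}$ over a single draw of $(X_k,\epsilon_k,\Lambda_k)_{k\le n}$, simultaneously for all $\Theta^*\in\mathcal K$.*

*(a) With the score $\psi=\gamma\dot Y-U$,*
$$\|\widehat\Theta-\Theta^*\|_2\lesssim e_s(\Theta^*)+\gamma\sqrt{s\ell/n}+\mathbb P(|\epsilon|>\gamma/2).$$
*In particular, if $\mathbb E|\epsilon|^p\le1$, $n\ge s\ell$ and $\gamma=128\kappa^{-1}(n/(s\ell))^{1/(2p+2)}$, then*
$$\|\widehat\Theta-\Theta^*\|_2\lesssim e_s(\Theta^*)+(s\ell/n)^{p/(2p+2)}.$$

*(b) Suppose the dithers are known and $\mathbb P(|\epsilon|>\gamma/4)\le\kappa/4$. With the score $\psi=\gamma\dot Y\,\mathbb 1(|U+\Lambda|\le\gamma/2)$,*
$$\|\widehat\Theta-\Theta^*\|_2\lesssim e_s(\Theta^*)+\gamma\sqrt{s\ell/n}.$$

For sub-Gaussian noise, part (a) with $\gamma\asymp\sqrt{\log n}$ also makes the $\ell_2$ rate of [1, Theorem 9] uniform over sparse signals.

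The question in [1] includes approximately sparse signals. For these, fourth moments do not permit uniform recovery, even without quantization. The example adapts the spiky designs of [16].

**Proposition 2.** *Let $0<q<1$ and $d=\lceil4n^{1/q}\rceil^4$. There is a design satisfying Assumption 1 with $\kappa=1/9$ for which, with probability at least $1/2$, two vectors in $\{\Theta:\sum_i|\theta_i|^q\le1\}$ at distance at least 1 produce identical responses $Y_1,\dots,Y_n$.*

### 2.2 Several Dithering Scales

Let $\omega_p(x)=x^{-p/(2p+2)}\log^2(e+x)$. The next lemma is the main tool of the paper. It does not use Assumption 1, and its bound does not involve the dimension.

**Lemma 3** (Calibration). *Let $\mathbb E|\epsilon|^p\le1$ and $\gamma_0\ge4$, and fix $\Theta$ and $\Theta^*$. There is a schedule for $N$ samples, depending only on $(N,\delta,p,\gamma_0)$ and using scales $2^j\gamma_0$ with $0\le j\lesssim\log N$, with the following property. From these samples and $\Theta$, a randomized polynomial-time procedure computes a function $\hat h:\mathbb R\to[-1,1]$. With probability at least $1-e^{-\delta}$ over $\hat h$, the score $\psi=\gamma_0\dot Y+\hat h(U)-U$ of a new sample at scale $\gamma_0$ satisfies*
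$$\mathsf b(\psi)\le\frac{40}{\gamma_0}\big(\|D\|_{L^2}+\|D\|_{L^4}^2\big)+C(\gamma_0)\,\omega_p(N/\delta).$$

Our estimator alternates calibration with the update (2.1), using fresh batches of geometrically increasing size.

**Theorem 2.** *Let Assumption 1 hold and $\mathbb E|\epsilon|^p\le1$. There are a deterministic schedule with $O(\log n)$ distinct scales and a randomized polynomial-time estimator such that, for each fixed $\Theta^*$, with probability at least $1-e^{-\delta}$,*
$$\|\widehat\Theta-\Theta^*\|_2\lesssim e_s(\Theta^*)+\sqrt{\frac{s(\delta+\log(ed/s))}n}+\omega_p(n/\delta).$$

**Remark 1.** Suppose $\sum_i|\theta_i^*|^q\le s_q$ with $s_q\ge1$, and put $t=\sqrt{\log d/n}\le1$. For $s=\min\{d,\lceil s_qt^{-q}\rceil\}$ we have $e_s(\Theta^*)^2\le s_qt^{2-q}$. With $p=4$ and $\delta\asymp\log d$, the error is
$$O\big(\sqrt{s_q}\,(\log d/n)^{(1-q/2)/2}+\omega_4(n/\log d)\big).$$
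This improves the $\ell_2$ bound $\sqrt{s_q}(\log d/n)^{(1-q/2)/3}$ of [1, Theorem 10] for every $q\in[0,1)$.

### 2.3 Lower Bounds

A schedule is *adaptive* if $(\eta_k,\gamma_k)$ may depend on all the covariates and on the earlier bits.

**Theorem 3.** *Let $16\le s\le d/8$ and $m=s\log(ed/s)\le n$. Let $X$ have independent entries uniform on $\{\pm1/2\}$. For every adaptive schedule and every estimator, there are an $s$-sparse $\Theta^*$ in the unit ball and a symmetric noise with $\mathbb E|\epsilon|^p\le1$ such that, with probability at least $1/4$,*
$$\|\widehat\Theta-\Theta^*\|_2\gtrsim\sqrt{m/n}+n^{-p/(2p+2)}.$$
*If all $\gamma_k$ equal one deterministic number, the right side can be replaced by $(m/n)^{p/(2p+2)}$.*

## 3 Low-rank Matrix Completion

Now $\boldsymbol\Theta^*\in\mathbb R^{d\times d}$, and $\mathbf X_k$ is uniform on the $d^2$ standard basis matrices. As in [1, Theorem 13], assume
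$$\|\boldsymbol\Theta^*\|_{\max}\le\alpha^*,\qquad\mathbb E\epsilon=0,\qquad\mathbb E\epsilon^2\le M,$$
and put $a=\max\{\alpha^*,\sqrt M\}$. We estimate the average entry at one large scale. We then alternate calibration with a gradient step and a rank-$r$ projection.

**Theorem 4.** *Let $1\le r\le d$ and $1\le\delta\le d$. There are a deterministic schedule with $O(\log n)$ distinct scales and a randomized polynomial-time estimator such that, for each fixed $\boldsymbol\Theta^*$, with probability at least $1-e^{-\delta}$,*
$$\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\rm F}^2}{d^2}\lesssim\frac{e_r(\boldsymbol\Theta^*)^2}{d^2}+a^2\left[\frac{rd}n\Big(1+\frac{d(\delta+\log d)^2}n\Big)+\sqrt{\frac\delta n}\right].$$

The first term vanishes for rank at most $r$. It covers approximately low-rank matrices as in Remark 1.

**Theorem 5.** *Let $\alpha^*=M=1$, $1\le r\le d$ and $n\ge rd$. For every adaptive schedule and every estimator, there are an admissible matrix of rank at most $r$ and an admissible noise such that, with probability at least an absolute positive constant,*
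$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\rm F}^2/d^2\gtrsim rd/n+n^{-1/2}.$$

Thus, for $\max\{rd,d\log^2d\}\le n\le r^2d^2$, one bit of each response with finite variance gives the same rate as the full response with Gaussian noise.

## 4 An Overview of the Techniques

Every upper bound comes from a contraction with an additive error. The enlarged sparsity level in (2.1) follows [11], the entrywise truncation follows [22], and pairwise differencing is a classical device [15]. It is known in Huber regression that clipping asymmetric noise affects the intercept rather than the slopes [23].

For Theorem 1 the contraction must hold for all signals and iterates at once, as in [5, 6]. Fourth moments do not give the upper restricted isometry one would usually invoke. We instead split each linear form into a clipped part, handled by chaining, and a remainder, handled by the contraction principle.

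For Theorems 2 and 4 we alternate between learning a link and taking a gradient step, as the Isotron does [12]. We write the correction to the link as a telescoping sum over scales, an idea from multilevel Monte Carlo [13]. The increment at scale $\gamma$ is observed with noise of size $\gamma$, but its derivative has variation only $O(\gamma^{-p})$. Noisier increments therefore need fewer knots in a spline fit of the kind studied in [14].

## 5 Concluding Remarks

The heavy-tailed rates of [1] for compressed sensing and matrix completion can be improved polynomially without changing the quantizer. Covariance estimation is different. For $q=0$, no schedule improves the exponent $1/4$ in [1, Theorem 6] (see Remark 2).

We have not treated regression with quantized covariates. We also leave open whether Theorem 2 can be made uniform and whether its factor $\log^2n$ is needed. Our lower bounds concern the scheme (1.1) with hidden dither. Theorem 1(b) shows that this restriction matters.

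## A Proofs: 1-bit Compressed Sensing

**Proof of Lemma 1.** For almost every $u$,
$$g_\gamma'(u)=1-\mathbb P(\epsilon>\gamma-u)-\mathbb P(\epsilon<-\gamma-u)\in[0,1].$$
Both probabilities are monotone in $u$, and their maxima on $[-\gamma/2,\gamma/2]$ sum to $\pi_\gamma$. This gives the variation bound, the first inequality, and the second inequality for $|z|\le\gamma/4$. For $|z|>\gamma/4$, the left side of the second inequality is at most $|z|\le4z^2/\gamma$. ∎

### A.1 One Dithering Scale

**Proof of Lemma 2.** If $N<\bar s\ell$, the claim follows from $\|\Theta^+-\Theta^*\|_2\le2$. So assume $N\ge\bar s\ell$. Primes denote an independent sample. Put $G=\frac12\mathbb E[ww'(\psi-\psi')(X-X')]$. Then
$$\|\widehat G-\boldsymbol\Sigma\Delta\|_{(2\bar s)}\le\|G-\boldsymbol\Sigma\Delta\|_2+\|\mathbb E\widehat G-G\|_{(2\bar s)}+\|\widehat G-\mathbb E\widehat G\|_{(2\bar s)}=:R_1+R_2+R_3.$$

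*Bound of $R_1$.* Let $E=w(\mathbb E[\psi\mid X]-D-c)$ with the minimizing $c$. Since $\boldsymbol\Sigma\Delta=\frac12\mathbb E[(D-D')(X-X')]$,
$$G-\boldsymbol\Sigma\Delta=\tfrac12\mathbb E[ww'(E-E')(X-X')]-\tfrac12\mathbb E[(1-ww')(D-D')(X-X')].$$
For a unit vector $V$, the variable $\langle X-X',V\rangle$ has $L^2$ norm at most $\sqrt2$ and $L^4$ norm at most 2. Also $\|E-E'\|_{L^2}\le\sqrt2\,\mathsf b(\psi)$ and $\mathbb P(ww'=0)\le2(4/\gamma)^4$. Hölder's inequality gives
$$R_1\le\mathsf b(\psi)+32\sqrt2\,\gamma^{-2}\|\Delta\|_2\le\tfrac\kappa2\|\Delta\|_2+\beta.$$

*Bound of $R_2$.* Since $|x-\mathsf T_\zeta(x)|\le x^2/\zeta$, each coordinate of $\mathbb E\widehat G-G$ is at most $4\gamma/\zeta$ in magnitude. Hence $R_2\lesssim\gamma\sqrt{\bar s\ell/N}$.

*Bound of $R_3$.* Let $s'=\min\{2\bar s,d\}$. Take a $1/2$-net of the unit sphere on each support of size $s'$, and let $\mathcal V$ be their union. Put $f=ww'(\psi-\psi')/(4\gamma)$. For some $m\asymp\bar s\ell$ with $m\ge\ell$, we have $|\mathcal V|\le e^m$ and the class $\{f\}$ has entropy $m$. Moreover,
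$$R_3\le4\gamma\sup_f\max_{V\in\mathcal V}|(P_N-P)f\langle Z,V\rangle|.$$
The truncation inequality above also gives, for $V\in\mathcal V$,
$$\|\langle Z,V\rangle\|_{L^2}\le\sqrt2+(16s'/\zeta^2)^{1/2}\le8.$$
Let $t=\sqrt{N/m}$, and write $\langle Z,V\rangle=b_V+r_V$ with $b_V=\mathsf T_t(\langle Z,V\rangle)$.

For the clipped part, fix $V$ and put $B^2=\sum_ib_{V,i}^2$. Proposition 1(a) gives $\|B^2\|_{L^m}\lesssim N+t\sqrt{Nm}+t^2m\lesssim N$. Conditionally on the data, apply the entropy bound to the measure with weights $b_{V,i}^2/B^2$. It shows that the vectors $(f_ib_{V,i})_{i\le N}$ satisfy the hypothesis of Proposition 1(c). By symmetrization, $\sup_f|(P_N-P)fb_V|$ has $L^m$ norm $O(\sqrt{m/N})$. Taking the maximum over $\mathcal V$ costs a factor $|\mathcal V|^{1/m}\le e$.

For the remainder, $P|r_V|\le64/t$. Hence, for every $f$,
$$|(P_N-P)fr_V|\le128/t+\big|(P_N-P)|r_V|\big|.$$
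Here $|r_V|=(|\langle Z,V\rangle|-t)_+$ is a 1-Lipschitz function of $\langle Z,V\rangle$ vanishing at 0. Put $W=\sum_i\xi_iZ_i$. By Proposition 1(b), the maximum over $\mathcal V$ of the last term has $L^\ell$ norm at most $4/N$ times that of $\|W\|_{(s')}$. Hölder's inequality gives $\|W\|_{(s')}\le(s')^{1/2-1/\ell}\|W\|_\ell$. By Proposition 1(a),
$$\big\|\|W\|_{(s')}\big\|_{L^\ell}\le\sqrt{s'}\,(d/s')^{1/\ell}\max_j\|W_j\|_{L^\ell}\lesssim\sqrt{s'}(\sqrt{N\ell}+\zeta\ell)\lesssim\sqrt{Nm}.$$
Therefore $R_3\lesssim\gamma\sqrt{s\ell/n}$ for the whole family, with probability at least $1-e^{-\ell}$.

*The thresholding step.* Let $x=\Theta+\widehat G$ and $y=\mathsf H_s\Theta^*$. Suppose $\bar s<d$. Let $I$ be the set of indices kept by $\mathsf H_{\bar s}$, and let $J={\rm supp}(y)$. Then $\mathsf H_{\bar s}x-y=(x-y)_{I\cup J}-x_{J\setminus I}$. Every kept entry dominates every discarded one, and $y=0$ on $I\setminus J$, so
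$$\|x_{J\setminus I}\|_2^2\le\frac s{\bar s-s}\|(x-y)_{I\setminus J}\|_2^2.$$
Thus $\|\mathsf H_{\bar s}x-y\|_2\le(1+\kappa/4)\|x-y\|_{(2\bar s)}$, which also holds trivially for $\bar s\ge d$. Since $\Pi$ is nonexpansive and $\|\mathbf I-\boldsymbol\Sigma\|_{\rm op}\le1-\kappa$,
$$\|\Theta^+-\Theta^*\|_2\le3e_s(\Theta^*)+(1+\kappa/4)\big[(1-\kappa)\|\Delta\|_2+R_1+R_2+R_3\big].$$
The claim follows from $(1+\kappa/4)(1-\kappa/2)\le1-\kappa/4$. ∎

**Proof of Theorem 1.** **I.** Let $\Theta^*$ range over $\mathcal K$, and $\Theta$ over the $\bar s$-sparse vectors of the unit ball. For both scores, $w$ and $w\psi/(2\gamma)$ are fixed polynomials in $\operatorname{sign}(Y+\Lambda)$, in $\mathsf T_1(4U/\gamma)$, and in indicators of half-lines evaluated at $U$ or $U+\Lambda$. On a fixed support each of these classes has entropy $O(\bar s)$, by Proposition 1(d). There are at most $e^{\bar s\ell}$ supports, and $\Theta^\circ$ adds one function. So the entropy condition of Lemma 2 holds.

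**II.** In case (a), $\mathbb E[\psi\mid X]=g_\gamma(U+D)-U$. Taking $c=g_\gamma(0)$ and using Lemma 1 and $\|\Delta\|_2\le2$, we get
$$\mathsf b(\psi)\le3\pi_\gamma+8\|\Delta\|_2/\gamma.$$
In case (b), on $\{w=1\}$,
$$\mathbb E[\psi\mid X,\epsilon]=\tfrac12\int_{-\gamma/2}^{\gamma/2}\operatorname{sign}(D+\epsilon+z)\,dz=\mathsf T_{\gamma/2}(D+\epsilon).$$
Lemma 1 at scale $\gamma/2$ with $u=0$ gives $\mathsf b(\psi)\le(\kappa/4+16/\gamma)\|\Delta\|_2\le\frac{3\kappa}8\|\Delta\|_2$.

**III.** On one event, Lemma 2 now applies to every iterate and every signal, with $\beta=3\pi_\gamma$ in (a) and $\beta=0$ in (b). Sum the geometric series. The initial error contributes at most $1/n$. The second bound in (a) follows from $\pi_\gamma\le(2/\gamma)^p$. ∎

**Proof of Proposition 2.** Let $A=d^{1/4}$, and let $\mathsf e_j$ be the standard basis vectors. Take $X=(\xi+A\xi_0\mathsf e_J)/3$, where the sign vector $\xi$, the sign $\xi_0$ and the index $J\in[d]$ are independent and uniform. For unit $V$ we have $\|\langle X,V\rangle\|_{L^4}\le(3^{1/4}+1)/3\le1$, and ${\rm Cov}(X)\succeq\mathbf I/9$.

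With probability at least $1-n^2/d\ge1/2$, the indices $J_1,\dots,J_n$ are distinct and differ from 1. The matrix $\mathbf B=(3X_{k,J_l})_{k,l\le n}$ then satisfies $\|\mathbf Bz\|_\infty\ge(A-n)\|z\|_\infty\ge\frac A2\|z\|_\infty$. Hence some $\Theta$ supported on $\{J_1,\dots,J_n\}$ has $\|\Theta\|_\infty\le2/A$ and $\langle X_k,\Theta\rangle=\langle X_k,\mathsf e_1\rangle$ for all $k$. It satisfies $\sum_i|\theta_i|^q\le n(2/A)^q\le1$ and $\|\Theta-\mathsf e_1\|_2\ge1$. ∎

### A.2 Several Dithering Scales

**Proof of Lemma 3.** Implicit constants may depend on $\gamma_0$. Put
$$x=N/\delta,\quad b=\gamma_0/4,\quad U^*=U+D,\quad S=\|D\|_{L^2}+\|D\|_{L^4}^2,\quad\|F\|_w=\|wF\|_{L^2},$$
where $w=\mathbb 1(|U|\le b)$. Assume first that $x$ exceeds a large absolute constant, and set
$$\Gamma=(x/\log^2x)^{1/(2p+2)},\qquad L=\lceil\log_2\Gamma\rceil,\qquad\gamma_j=2^j\gamma_0,\qquad K_j=4^{L-j}.$$
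Write $g_j=g_{\gamma_j}$, $\phi_j=g_{j+1}-g_j$ and $h=g_L-g_0=\sum_{j<L}\phi_j$. Each $\phi_j$ is 1-Lipschitz and bounded by $\gamma_j$. Since $\pi_{\gamma_j}\le2/\gamma_j$, Lemma 1 gives
$$\|g_j(U^*)-g_j(U)-D\|_w\le4S/\gamma_j,\qquad\|\phi_j(U^*)-\phi_j(U)\|_w\le6S/\gamma_j.\tag{A.1}$$

**I. The procedure.** Give each level $j<L$ its own $N'=\lfloor N/(2L)\rfloor$ pairs of samples. Each pair has one sample at scale $\gamma_j$ and one at scale $\gamma_{j+1}$. The estimator keeps one sample of each pair by a fair coin toss, and sets $V=-2\gamma_j\dot Y$ or $V=2\gamma_{j+1}\dot Y$ accordingly. The retained pairs $(X,V)$ are i.i.d., with $|V|\le4\gamma_j$ and $\mathbb E[V\mid X]=\phi_j(U^*)$.

Divide each of $[-b,b]$ and $[-\gamma_j,\gamma_j]$ into $\lceil x\rceil$ equal parts. Let $\mathcal F_j$ be the continuous piecewise linear functions on $[-b,b]$ with at most $4K_j+2$ knots, whose knots lie in the first grid and whose knot values lie in the second. Extend them by zero outside $[-b,b]$. Then $\log|\mathcal F_j|\lesssim K_j\log x$.

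Let $\hat f_j$ minimize $P_{N'}w(V-f(U))^2$ over $\mathcal F_j$, and put $\hat h=\mathsf T_1(\sum_{j<L}\hat f_j)$. Dynamic programming finds $\hat f_j$ in polynomial time. Its state is the last knot, the value there, and the number of knots used.

**II. Approximation.** By Lemma 1, $\phi_j'$ has variation $v_j\lesssim2^{-jp}$ on $[-b,b]$. Cut this interval into $K_j$ equal parts, and also cut it where the cumulative variation crosses a multiple of $v_j/K_j$. This leaves at most $2K_j$ pieces. Each has length at most $2b/K_j$, and $\phi_j'$ varies by at most $v_j/K_j$ in its interior. Linear interpolation on these pieces has error at most $2bv_j/K_j^2$.

Now interpolate again at the grid points adjacent to these knots, and round the values. This produces a member of $\mathcal F_j$ and adds an error $O(\gamma_j/x)$. As $p\le4$,
$$\min_{f\in\mathcal F_j}\sup_{|u|\le b}|f(u)-\phi_j(u)|\lesssim2^{-jp-4(L-j)}+2^L/x\lesssim\Gamma^{-p}.\tag{A.2}$$

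**III. Estimation.** Put $\mathcal L_f=w[(V-f(U))^2-(V-\phi_j(U^*))^2]$. Then
$$P\mathcal L_f=\|f(U)-\phi_j(U^*)\|_w^2,\qquad|\mathcal L_f|\le20\gamma_j^2,\qquad P\mathcal L_f^2\le100\gamma_j^2P\mathcal L_f.$$
Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-\delta}$, every $j<L$ and $f\in\mathcal F_j$ satisfy $|(P_{N'}-P)\mathcal L_f|\le\frac12P\mathcal L_f+\nu_j$, where
$$\nu_j\lesssim\frac{\gamma_j^2(K_j\log x+\delta+\log L)}{N'}\lesssim\frac{4^L\log^2x}x\lesssim\Gamma^{-2p}.$$
Hence $P\mathcal L_{\hat f_j}\le3\min_fP\mathcal L_f+4\nu_j$. By (A.1), (A.2) and $1+\sqrt3\le3$,
$$\|\hat f_j(U)-\phi_j(U)\|_w\le18S/\gamma_j+O(\Gamma^{-p}).$$
For $|u|\le b$ we have $|h(u)|\le\mathbb E(|u+\epsilon|-\gamma_0)_+\le1$, so clipping by $\mathsf T_1$ does not increase the error. Summing over $j$,
$$\|\hat h(U)-h(U)\|_w\le36S/\gamma_0+O(L\Gamma^{-p}).$$

**IV. The bias.** We have the identity
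$$\mathbb E[\psi\mid X]-D-g_L(0)=[g_0(U^*)-g_0(U)-D]+[\hat h(U)-h(U)]+[g_L(U)-g_L(0)-U].$$
The first bracket has $\|\cdot\|_w$ norm at most $4S/\gamma_0$ by (A.1). The last has norm at most $b\pi_{\gamma_L}\lesssim\Gamma^{-p}$ by Lemma 1. Since $L\Gamma^{-p}\lesssim\omega_p(x)$, the claim follows.

If $x$ is below the absolute constant, take $L=0$ and $\hat h=0$. The same identity proves the claim, because then $\omega_p(x)\gtrsim1$. ∎

**Proof of Theorem 2.** **I. The batches.** We describe these for any contraction factor $\rho\in(0,1)$, with constants depending on $\rho$. Let $T=\lceil\log n/(2\log(1/\rho))\rceil$, and number the iterations backwards as $i=T,\dots,1$. Iteration $i$ uses two fresh batches, with size and confidence parameter
$$N_i=\big\lfloor\tfrac14(1-\sqrt\rho)\rho^{i/2}n\big\rfloor,\qquad\delta_i=\delta+i+1.\tag{A.3}$$
In total these use at most $n/2$ samples, and $\sum_i2e^{-\delta_i}\le e^{-\delta}/2$. The theorem is trivial for bounded $n$. For large $n$ we have $N_i\asymp\rho^{i/2}n\gtrsim n^{3/4}$.

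Suppose iteration $i$ multiplies the error by at most $\rho$ and adds $\mathcal E(N_i,\delta_i)$, where
$$\mathcal E(N_i,\delta_i)\lesssim i\rho^{-i/2}\mathcal E(n,\delta).\tag{A.4}$$
If the initial error is at most 1, the final error is at most
$$\rho^T+\sum_{i=1}^T\rho^{i-1}\mathcal E(N_i,\delta_i)\lesssim n^{-1/2}+\mathcal E(n,\delta).\tag{A.5}$$

**II. The iteration.** Take $\gamma_0=320/\kappa$ and $\rho=1-\kappa/4$, and start at 0. In iteration $i$, apply Lemma 3 to the first batch. Then apply (2.1), with the resulting score, to the second batch, which is quantized at scale $\gamma_0$. Both steps use the parameter $\delta_i$. The schedule does not depend on the data.

Condition on the earlier batches, so that $\Theta$ is fixed. Since $\|D\|_{L^2}+\|D\|_{L^4}^2\le3\|\Delta\|_2$, Lemma 3 gives
$$\mathsf b(\psi)\le\tfrac{3\kappa}8\|\Delta\|_2+O(\omega_p(N_i/\delta_i)).$$
Condition also on $\hat h$, and apply Lemma 2 to this single triple. Outside an event of probability $2e^{-\delta_i}$, the recursion of Step I holds with
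$$\mathcal E(N,\delta)\asymp e_s(\Theta^*)+\sqrt{s(\delta+\log(ed/s))/N}+\omega_p(N/\delta).$$
Each term satisfies (A.4), so (A.5) proves the theorem. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.** **I. Two hypotheses.** For $A\ge1$, put $\pi=(A+1)^{-p}/2$, $\theta=1/2$ and $\theta'=(1-\pi)/2$.

- Under $H_0$, $\Theta^*=\mathsf e_1$. The noise is uniform on $[-\theta',\theta']$ with probability $1-\pi$, and equals each of $\pm(A+1)$ with probability $\pi/2$.
- Under $H_1$, $\Theta^*=(1-\pi)\mathsf e_1$. The noise is uniform on $[-\theta,\theta]$.

Both noises are symmetric and have $p$-th moment at most 1. By symmetry it suffices to consider a sample whose first covariate is $1/2$. Let $\tau=\min\{\eta_k,\gamma_k\}$, and let $\Phi$ be the even antiderivative of $\mathsf T_\tau$ with $\Phi(0)=0$. The uniform component under $H_0$ contributes to $\mathbb E\,\mathsf T_\tau(Y)$ the amount
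$$(1-\pi)\frac{\Phi(\theta+\theta')-\Phi(\theta-\theta')}{2\theta'}=\frac{\Phi(\theta'+\theta)-\Phi(\theta'-\theta)}{2\theta}.$$
The right side is exactly $\mathbb E\,\mathsf T_\tau(Y)$ under $H_1$, and it lies in $[0,1/2]$. The two atoms contribute zero if $\tau\le A$, and at most $\pi/2$ otherwise.

By (1.2), the two laws of the bit coincide if $\tau\le A$. If $\tau>A$, their success probabilities differ by at most $\pi/(4A)$, and the one under $H_1$ lies in $[1/4,3/4]$. Their Kullback–Leibler (KL) divergence is therefore at most $\pi^2/(3A^2)\le A^{-2p-2}/12$.

Take $A=n^{1/(2p+2)}$. By the chain rule, the total divergence is at most $1/12$ for every adaptive schedule. By Pinsker's inequality, under one hypothesis the error is at least $\pi/2\gtrsim n^{-p/(2p+2)}$ with probability at least $1/4$.

**II. A packing.** By [21, Lemma 4.14], there is a set $\mathcal P$ of $s$-sparse unit vectors with pairwise distances at least $1/\sqrt2$ and $\log|\mathcal P|\ge\frac s8\log(1+\frac d{2s})$. Thus $\log|\mathcal P|\gtrsim m$ and $\log|\mathcal P|\ge4\log2$.

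Suppose that, for every signal in $t\mathcal P$, the KL divergence from the law of the data under $\Theta^*=0$ is at most $\frac14\log|\mathcal P|$. Then Fano's inequality forces an error $\gtrsim t$ with probability at least $1/2$.

With $N(0,1/4)$ noise, the unquantized data have divergence $nt^2/2$, and quantization cannot increase it. We may therefore take $t$ to be a small multiple of $\sqrt{m/n}$. Together with Step I, this proves the first claim.

**III. One scale.** Put $A=(n/m)^{1/(2p+2)}$. If $\gamma\le A$, the hypotheses of Step I give identically distributed data, and the error is $\gtrsim A^{-p}$. If $\gamma>A$, use the packing with zero noise. Under $\Theta^*=0$ the bits are fair coins. Bounding KL by $\chi^2$ and using (1.2), the divergence is at most $nt^2/(4\gamma^2)$. We may therefore take $t$ to be a small multiple of $A\sqrt{m/n}=A^{-p}$. ∎

## B Proofs: Low-rank Matrix Completion

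**Proof of Theorem 4.** Rescale so that $a=1$. The estimate will have entries in $[-1,1]$, so we may assume that $n\ge\delta$ and that $n$ is large. Let $\mathbf J$ be the all-ones matrix, and let ${\rm av}(\cdot)$ denote the average entry.

**I. The average entry.** Quantize $\lfloor n/2\rfloor$ samples at scale $\gamma_*=(n/\delta)^{1/4}$, and let $\hat\mu$ be the mean of $\gamma_*\dot Y_k$. Here $\mathbb EY={\rm av}(\boldsymbol\Theta^*)$ and $\mathbb EY^2\le2$. By (1.2) and Hoeffding's inequality, with probability at least $1-e^{-\delta}/2$,
$$|\hat\mu-{\rm av}(\boldsymbol\Theta^*)|\lesssim\gamma_*^{-1}+\gamma_*\sqrt{\delta/n}\lesssim(\delta/n)^{1/4}.$$

**II. The iteration.** Use the batches (A.3) with $\rho=1/2$, take $\gamma_0=960$, and start at 0. In iteration $i$, write $N=N_i$ and $\ell=\delta_i+\log d$. Obtain $\psi$ from the first batch by Lemma 3. From the second batch, quantized at scale $\gamma_0$, compute
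$$\widehat{\mathbf G}=\frac{d^2}N\sum_k\psi_k\mathbf X_k,\qquad\mathbf B=\boldsymbol\Theta+\widehat{\mathbf G}+\big(\hat\mu-{\rm av}(\boldsymbol\Theta+\widehat{\mathbf G})\big)\mathbf J,\qquad\boldsymbol\Theta^+=\mathsf T_1(\mathsf H_r\mathbf B).$$
Expectations below are conditional on $\boldsymbol\Theta$ and $\hat h$.

*The bias.* Here $w=1$, $|D|\le2$ and $\|D\|_{L^2}=\|\boldsymbol\Delta\|_{\rm F}/d$, so $\|D\|_{L^4}^2\le2\|\boldsymbol\Delta\|_{\rm F}/d$. The entries of $\mathbb E\widehat{\mathbf G}$ are the values of $\mathbb E[\psi\mid\mathbf X]$. By Lemma 3, with probability at least $1-e^{-\delta_i}$ there is a number $c$ with
$$\|\mathbb E\widehat{\mathbf G}-\boldsymbol\Delta-c\mathbf J\|_{\rm F}\le\tfrac18\|\boldsymbol\Delta\|_{\rm F}+O(d\,\omega_2(N/\delta_i)).\tag{B.1}$$

*The fluctuation.* Symmetrize, and replace the random signs by standard Gaussians $z_k$ using Jensen's inequality. Given the data, $\sum_kz_k\psi_k\mathbf X_k$ has independent Gaussian entries. The variance of an entry is at most $4\gamma_0^2$ times the number of samples at that position.

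A binomial variable with mean $\mu$ has $L^\ell$ norm $O(\mu+\ell)$. Since $\ell\ge\log d$, the largest row or column count has $L^\ell$ norm $O(N/d+\ell)$, and the largest entry count has $L^\ell$ norm $O(N/d^2+\ell)$. Apply Proposition 1(e) and $\|\cdot\|_{(2r)}\le\sqrt{2r}\|\cdot\|_{\rm op}$. With probability at least $1-e^{-\delta_i}$,
$$\frac{\|\widehat{\mathbf G}-\mathbb E\widehat{\mathbf G}\|_{(2r)}}d\lesssim\sqrt{\frac{r(d+\ell)}N}+\frac{\sqrt r\,d\ell}N.\tag{B.2}$$

*The projection.* Let $\mathbf E=\widehat{\mathbf G}-\boldsymbol\Delta-c\mathbf J$. Then
$$\mathbf B-\boldsymbol\Theta^*=\mathbf E-{\rm av}(\mathbf E)\mathbf J+(\hat\mu-{\rm av}(\boldsymbol\Theta^*))\mathbf J,$$
and $\|{\rm av}(\mathbf E)\mathbf J\|_{\rm F}=|\langle\mathbf E,\mathbf J/d\rangle|\le\|\mathbf E\|_{(2r)}$.

Put $\mathbf A=\mathsf H_r\boldsymbol\Theta^*$. Expanding $\|\mathsf H_r\mathbf B-\mathbf B\|_{\rm F}^2\le\|\mathbf A-\mathbf B\|_{\rm F}^2$ gives $\|\mathsf H_r\mathbf B-\mathbf A\|_{\rm F}\le2\|\mathbf B-\mathbf A\|_{(2r)}$. Clipping does not increase the distance to $\boldsymbol\Theta^*$, so
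$$\|\boldsymbol\Theta^+-\boldsymbol\Theta^*\|_{\rm F}\le3e_r(\boldsymbol\Theta^*)+4\|\mathbf E\|_{(2r)}+2d\,|\hat\mu-{\rm av}(\boldsymbol\Theta^*)|.$$

**III. Conclusion.** By (B.1) and (B.2), the error $\|\boldsymbol\Delta\|_{\rm F}/d$ contracts by $1/2$, and every additive term satisfies (A.4). By (A.5), with probability at least $1-e^{-\delta}$,
$$\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\rm F}}d\lesssim\frac{e_r(\boldsymbol\Theta^*)}d+\sqrt{\frac{r(d+\delta+\log d)}n}+\frac{\sqrt r\,d(\delta+\log d)}n+\omega_2(n/\delta)+\Big(\frac\delta n\Big)^{1/4}.$$
Finally, $\delta+\log d\le2d$, and $\omega_2(x)=x^{-1/3}\log^2(e+x)\lesssim x^{-1/4}$ for $x\ge1$. Squaring completes the proof. ∎

**Proof of Theorem 5.** For $n\ge rd$, standard Gaussian noise and entries bounded by 1, every estimator based on unquantized data has worst-case mean squared error $\gtrsim rd/n$ with constant probability [10]. The bits are a randomized function of those data, so the same bound holds here.

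For the second term, put $\pi=1/(4\sqrt n)$ and let $B$ be Bernoulli with mean $\pi$. Compare $\boldsymbol\Theta^*=0$, $\epsilon=0$ with
$$\boldsymbol\Theta^*=\sqrt\pi\,\mathbf J,\qquad\epsilon=B/\sqrt\pi-\sqrt\pi.$$
Both models are admissible. In the first, every bit is a fair coin. In the second, $Y=0$ with probability $1-\pi$, so the success probability of every bit is within $\pi/2$ of $1/2$, whatever the schedule.

The total KL divergence is at most $n\pi^2=1/16$, while the mean squared distance between the two matrices is $\pi$. Pinsker's inequality gives a mean squared error of at least $\pi/4$ with probability at least $1/4$. ∎

**Remark 2.** The same argument applies to the covariance scheme of [1], which records two independently dithered bits per entry. Compare $X=0$ with $X=\pi^{-1/4}B\xi\,\mathsf e_1$. Both have mean zero and fourth moments at most 1. Only the two bits of the first coordinate differ in law, and their $\chi^2$ divergence is at most $3\pi^2$. The covariance matrices differ by $\sqrt\pi\asymp n^{-1/4}$ in operator norm, so no schedule gives a faster rate.

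## C Comparisons with Related Work

### C.1 1-bit Compressed Sensing

The closest result is [1, Theorem 10]. Its companion lower bound [1, Theorem 11] fixes $\gamma\asymp(n/\log d)^{1/6}$, so it is consistent with Theorem 1, where $\gamma\asymp(n/(s\ell))^{1/10}$ for $p=4$. The estimator of [1] has the advantage of being a single convex program. Ours are iterative and take $s$ and $\kappa$ as inputs, and we have not optimized their constants.

Dirksen and Mendelson [3] prove uniform recovery for heavy-tailed designs by minimizing a Hamming distance over sparse vectors. That program uses the dithers, has no known efficient solver, and is analyzed for noise that is small compared with the target accuracy. Their convex program and that of [4] are analyzed for sub-Gaussian designs.

Chen and Yuan [5] obtain nearly $s/n$ for noiseless sub-Gaussian measurements with known dither. Matsumoto and Mazumdar [24] estimate the direction of a sparse signal from noisy binary responses under a Gaussian design. The uniform guarantee in [2] concerns a multi-level quantizer.

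### C.2 1-bit Matrix Completion

Likelihood methods, starting with [9], need the law of the noise. The rate $r\sqrt{d\log d/n}$ of [1, Theorem 13] allows unknown noise of finite variance, and [2] reaches a nearly minimax rate by using more than one bit per response. Theorem 4 reaches the minimax rate with one bit throughout the range stated after Theorem 5.

Lau and Scarlett [8] obtain optimal rates for a scalar mean from one-bit queries chosen by the learner. Such queries are more informative than (1.1), so the term $n^{-1/2}$ of Theorem 5 does not apply to them.
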